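# Rare Categories: Sharp Worst-Case Limits on Self-Training with Auxiliary Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a learner has $n$ labeled examples, unlimited unlabeled data, and auxiliary information revealing $m$ latent variables that add variance $\sigma_u^2$ to the label. In a linear model of this kind, Xie et al. (2021) showed that their In-N-Out algorithm removes $\sigma_u^2$ from the excess risk in each fixed problem setting. How much of it can an algorithm be guaranteed to remove for all latent distributions? For $k$ features consisting of an intercept and Gaussian coordinates, and $n\ge m+k+2$, we show that the optimal guarantee retains exactly $\kappa(n,m)\sigma_u^2/n$. Here $\kappa$ measures how far the mean of a distribution on $\mathbb R^m$ can be from the affine hull of $n$ samples. We prove that $\kappa(n,1)\to1/e$, and that $1-\kappa(n,m)\sim3(2m)^{-1/3}$ as $m\to\infty$, uniformly over $n\ge m$. An asymptotically worst case, which depends on $n$, is a categorical attribute with one common value and many rare ones. Consequently, when $m$ and $n/k$ are large, there are settings with arbitrarily small label noise in which no learner can guarantee an appreciable gain over pre-training under a suitable shift. If the latents are only required to have mean zero given the input, this holds for any prescribed test distribution once $n\ge m\gg k$.

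## 1 Introduction

Auxiliary information such as location or climate is often recorded for inputs that have no label. Xie et al. (2021) give two ways to turn it into out-of-distribution (OOD) robustness. Pre-training to predict it (**aux-outputs**) reduces the dimension of the regression problem. Self-training on the predictions of a model that reads it (**In-N-Out**) then reduces the noise, because the auxiliary information explains variation in the label that the input cannot.

Their Theorem 2 makes the second benefit look unlimited: under any covariate shift, the ratio of In-N-Out's excess risk to that of aux-outputs vanishes with the label noise. However, the constants depend on the distribution of the latent variables and are not explicit. Could a better analysis, or a better algorithm, give such a guarantee for all latent distributions at once?

We show that this is impossible and determine what is possible. For Gaussian features with an intercept, the latent variance can be removed from every slope, but a fraction $\kappa(n,m)$ of it must stay in the intercept (Theorem 1). This fraction is a geometric constant:

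$$
\kappa(n,m)=\sup_{P}\; n\,\mathbb E\,\operatorname{dist}\big(0,\operatorname{aff}\{u_1,\dots,u_n\}\big)^2. \tag{1}
$$

The $u_i$ are independent samples from $P$, and the supremum is over laws on $\mathbb R^m$ with $\mathbb Eu=0$ and $\mathbb E|u|^2\le1$. The sample mean lies in the affine hull, so $\kappa\le1$.

Our main result evaluates the gap (Theorem 2). As $m\to\infty$, uniformly over $n\ge m$,

$$
\kappa(n,m)=1-\frac{3+o(1)}{(2m)^{1/3}}.
$$

Thus even with far more labels than auxiliary features, almost none of the latent variance can be removed from the intercept in the worst case. The hard distribution changes with $n$, so this is consistent with the theorem of Xie et al.

We draw two consequences. Under exactly their assumptions, when $m$ and $n/k$ are large, there is a setting and a shift for which no learner can guarantee an appreciable gain over aux-outputs, however informative the auxiliary information is (Theorem 3). If independence between inputs and latents is weakened to a zero conditional mean, this holds for any prescribed test distribution when $n\ge m\gg k$, and no intercept is needed (Theorem 4). The lower bounds allow nonlinear predictors. The upper bound in Theorem 1 comes from refitting the intercept of In-N-Out on reweighted labeled data.

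## 2 Setup

We use the model of Xie et al. An input $x\in\mathbb R^d$ has features $w=B^\star x\in\mathbb R^k$. With a latent vector $u\in\mathbb R^m$, the label and auxiliary information are

$$
y=\theta_w^\top w+\theta_u^\top u+\epsilon,\qquad z=A^\star w+C^\star u.
$$

Here $B^\star$ is surjective and $A^\star,C^\star$ are injective. The noise $\epsilon$ is independent of $(x,u)$, with mean zero and variance $\sigma^2$. Except in Theorem 4, $u$ is independent of $x$. Its law $P_u$ is *regular*: it has mean zero, finite invertible covariance, and a bounded, everywhere positive density. We write $\sigma_u^2=\mathbb E(\theta_u^\top u)^2$. At test time the laws of $x$ and $u$ may change, with $u$ remaining centered.

**Training data.** There are $n$ labeled in-distribution examples and unlimited unlabeled pairs $(x,z)$ from both distributions. The population regression of $z$ on $x$ has fitted value $A^\star w$ and residual $C^\star u$. Unlabeled data therefore reveals $w$ and $u$ up to changes of basis. We collect their labeled values as the rows of $W\in\mathbb R^{n\times k}$ and $U\in\mathbb R^{n\times m}$.

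**Learners and risk.** A learner receives the labeled sample, the matrices $A^\star,B^\star,C^\star$, and both laws of $(x,u)$. It does not know $\theta=(\theta_w,\theta_u)$. It outputs any, possibly randomized, predictor $\hat f(x)$. As with In-N-Out, the predictor does not read $z$. For a test input $x'$ with features $w'$, the expected excess risk is

$$
\mathcal E=\mathbb E\big(\hat f(x')-\theta_w^\top w'\big)^2.
$$

**Standard design.** In the *standard design*, $w=(1,\tilde w)$ with $\tilde w\sim N(0,I_{k-1})$. Test features are $w'=(1,\tilde w')$, with any law for which $\ell=\mathbb E|w'|^2$ is finite. Thus $\ell\ge1$, and $\ell=k$ in-distribution. Xie et al. require $x$ to have a density, which excludes an exactly constant coordinate. Theorem 3 meets that requirement too.

### 2.1 Models

**Aux-outputs.** With unlimited unlabeled data, aux-outputs is least squares of $y$ on $w$. In the standard design with $n\ge k+2$, the inverse-Wishart mean gives

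$$
\mathcal E_{\rm out}=(\sigma^2+\sigma_u^2)\,\frac{\ell-2/n}{n-k-1}.
$$

**In-N-Out.** The version analyzed by Xie et al. regresses $y$ on $(w,u)$ and keeps the coefficient of $w$ (their Lemma 4). Its error does not depend on $\theta_u$.

**Uniform guarantees.** In the standard design, we call $(\alpha,\beta)$ *attainable* if some learner satisfies

$$
\mathcal E\le\frac{\alpha\,\ell\,\sigma^2+\beta\,\sigma_u^2}{n} \tag{2}
$$

for all regular $P_u$, all $\theta$, all noise laws and all test distributions. The constants may depend on $n,m,k$. Removing the latent variance uniformly would mean attaining $\beta=0$ with some finite $\alpha$.

## 3 Theoretical Limits of Self-Training

### 3.1 Every learner retains part of the latent variance

We first observe that In-N-Out itself need not satisfy (2).

**Example 1.** Let $k=m=1$, $n\ge2$ and $\sigma>0$, and let $u$ be a random sign plus independent $N(0,\eta^2)$ noise. Given $U$, the excess risk of In-N-Out is $\sigma^2\big(1/n+\bar u^2/\sum_i(u_i-\bar u)^2\big)$. This diverges as $\eta\to0$ on the event that all signs agree. By Fatou's lemma, no finite $(\alpha,\beta)$ works for In-N-Out.

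The difficulty is that a latent variable which is nearly constant on the sample looks like an intercept. This affects every learner.

**Intuition.** Take $k=1$ and $\sigma=0$. A weighted average $\sum_i a_iy_i$ with $\sum_i a_i=1$ estimates the intercept with error $\theta_u^\top\sum_i a_iu_i$. Against an isotropic Gaussian $\theta_u$, the best weights select the point of the affine hull nearest the origin, and nonlinear estimators do no better.

**Theorem 1.** *In the standard design, suppose $n\ge m+k+2$, or $k=1$ and $n\ge2$. Then*

$$
\inf\{\beta:(\alpha,\beta)\text{ is attainable for some }\alpha<\infty\}=\kappa(n,m).
$$

*The lower bound holds even if (2) is required only for Gaussian noise and any one test distribution.*

### 3.2 The removable fraction decays as $m^{-1/3}$

**Intuition.** Let $u$ encode a category with one common value and $m$ rare values. Suppose about $L\ll m$ labeled examples are rare, with $L\ll n$. The learner sees the common category's label exactly. The intercept also depends on the average label of the rare categories, most of which it never sees.

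Let the gap between the common label and the rare average account for a fraction $\tau$ of the variance. There are three ways to improve on the sample mean:

- Using the known frequency of the rare group saves a fraction of about $\tau$.
- Shrinking the estimated gap saves about $1/(L\tau)$.
- Counting repeated categories only once saves about $L/(2m)$.

The product of these savings is $1/(2m)$, so the best choice of $\tau$ and $L$ makes their sum $3(2m)^{-1/3}$. The main work is to show that no other distribution is harder.

To cover all sample sizes, define

$$
\Delta(n,m)=\min_{0<L\le n}\left\{\frac{L}{2m}+2\sqrt{\frac1L-\frac1n}\right\}.
$$

Using $\sqrt{1/L-1/n}\ge L^{-1/2}-n^{-1/2}$ for one direction and $L=\min\{n,(2m)^{2/3}\}$ for the other,

$$
3(2m)^{-1/3}-2n^{-1/2}\le\Delta(n,m)\le3(2m)^{-1/3}. \tag{3}
$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge3$ and $m\ge1$,*

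$$
\big(1-Cn^{-1/2}-Cm^{-1/24}\big)\,\Delta(n,m)\;\le\;1-\kappa(n,m)\;\le\;\Big(1+\frac2n\Big)\Delta(n,m).
$$

*In particular, $1-\kappa(n,m)\sim3(2m)^{-1/3}$ if $m\to\infty$ and $n/m^{2/3}\to\infty$. For one latent variable, $\kappa(n,1)\to1/e$ as $n\to\infty$.*

**Remark 1.** The choice $L=n$ corresponds to equally likely categories. Writing $L=n/K$ shows that it attains $\Delta$ exactly when $n^{3/2}/(4m)\le\min_{K>1}K/\sqrt{K-1}=2$, that is, when $n\le4m^{2/3}$. Up to this point the guaranteed gain grows like $n/(2m)$. Beyond it, the hard distribution acquires a common category and the gain saturates.

### 3.3 Pre-training alone can be nearly optimal under covariate shift

Aux-outputs pays about $\ell\sigma_u^2/n$ for the latents, and Theorem 1 makes $\kappa\sigma_u^2/n$ unavoidable. The two nearly agree when $m$ is large and the test distribution concentrates near the training mean.

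**Theorem 3.** *Let $n\ge k+2$, $m\ge1$, $\rho>0$ and*

$$
r<\frac{n-k-1}{n-2}\,\kappa(n,m).
$$

*There are nondegenerate Gaussian training and test inputs, a regular $P_u$ independent of the inputs, and Gaussian noise with $\sigma>0$ such that every learner has $\mathcal E>r\,\mathcal E_{\rm out}$ for some $\theta$ with $\sigma_u^2\ge\rho\sigma^2$.*

The signal-to-noise threshold $\rho$ is arbitrary and does not affect $r$.

### 3.4 Without independence, any test distribution can be hard

Under independence, the latents can imitate the intercept but not a Gaussian feature. Now assume only $\mathbb E[u\mid x]=0$, with a bounded positive conditional density. In-N-Out is still the $w$-block of least squares on $(w,u)$. For $n\ge m+k$, its error therefore still vanishes in probability as $\sigma\to0$ in each fixed setting. However, a rare group can now have its own slopes, and the previous obstruction applies to every coefficient.

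**Theorem 4.** *Let $n\ge m>k$, $n\ge k+2$ and $w\sim N(0,I_k)$. Fix any test distribution with $0<\mathbb E|w'|^2<\infty$, any $\rho>0$, and any*

$$
r<1-5\Big(\frac{k}{m-k}\Big)^{1/3}-\frac{k+1}{n}.
$$

*There is a law of $u$ given $x$, with mean zero and bounded positive density, and Gaussian noise with $\sigma>0$, such that every learner has $\mathcal E>r\,\mathcal E_{\rm out}$ for some $\theta$ with $\sigma_u^2\ge\rho\sigma^2$.*

This includes the case of no shift. All proofs are in Appendix A.

## 4 Attaining the limit: refitting the intercept

In the standard design, the slopes learned by In-N-Out are accurate for every $P_u$. We keep them and replace the intercept. Whiten $u$ using unlabeled data. For $\lambda>0$ and a positive semidefinite $\Lambda$ of trace one, define

$$
a^\Lambda=\arg\min_{a:\,\mathbf 1^\top a=1}\ \big\{a^\top U\Lambda U^\top a+\lambda|a|^2\big\}. \tag{4}
$$

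> **Algorithm 1: In-N-Out with a refitted intercept**
>
> **Require:** labeled data, the in-distribution law of $(w,u)$, and parameters $\lambda>0$, $t\in[0,1]$.
>
> 1. Choose $\Lambda$ to maximize the expected optimal value of (4). This uses no labels.
> 2. Run In-N-Out and keep its slope vector $\hat\gamma\in\mathbb R^{k-1}$.
> 3. Set $a=(1-t)\mathbf 1/n+t\,a^\Lambda$.
> 4. Return $\hat f(x)=\hat\gamma^\top\tilde w+\sum_i a_i\big(y_i-\hat\gamma^\top\tilde w_i\big)$.

Taking $t=1$ and $\lambda\to0$ gives the upper bound in Theorem 1, possibly with a large $\alpha$. Asymptotically, no such cost is needed.

**Corollary 1.** *In the standard design with $n\ge m+k+2$, Algorithm 1 with $t=0$ attains $\alpha=n/(n-m-k-1)$ and $\beta=1$. If $m\to\infty$ and $(m+k)/n\to0$, then with $\lambda,t$ chosen from unlabeled data it attains*

$$
\alpha=1+o(1),\qquad\beta=1-(3-o(1))(2m)^{-1/3}.
$$

Even $t=0$, which recenters the predictions on the labeled sample, reduces the latent term from about $\ell\sigma_u^2/n$ to $\sigma_u^2/n$. In this design self-training remains valuable when $\ell$ is large.

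## 5 Related work

**Auxiliary and privileged information.** The model and the reduction of In-N-Out to least squares are due to Xie et al. (2021), the closest work to ours. Teachers that see extra features also appear in learning with privileged information (Vapnik and Vashist, 2009; Lopez-Paz et al., 2016). We study what can be guaranteed uniformly over the distribution of these features.

**Control variates and semi-supervised inference.** For $k=1$, In-N-Out is the regression estimator with $m$ control variates. Lavenberg and Welch (1981) discuss its variance inflation for Gaussian data, and Zhang et al. (2019) study it as a semi-supervised estimator. Portier and Segers (2019) obtain error governed by the residual variance under a leverage condition. Our lower bound shows that no estimator has the analogous mean-square guarantee without some distributional condition. For prediction-powered inference (Angelopoulos et al., 2023), Mani et al. (2026) characterize when a particular estimator loses to the sample mean, and Dorner et al. (2025) limit the gain from judges of limited accuracy. Our limits apply to all learners, even when the auxiliary information nearly determines the label.

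**Random hulls and Monte Carlo.** The bound $\kappa\le1$ is Maurey's empirical method (Pisier, 1981). Hayakawa et al. (2023) use Tukey depth to bound the number of samples needed for a random convex hull to contain a point. We instead determine the worst-case expected squared distance to the affine hull. Mathé (1995) finds the optimal Monte Carlo error without a dimension constraint. The balance behind our $2/\sqrt L$ term is of the kind that appears there.

**Unseen categories.** That rare events obstruct inference about a mean goes back to Bahadur and Savage (1956). Unobserved actions play a similar role in off-policy evaluation (Li et al., 2015; Ma et al., 2022). Distributions with one heavy atom and many equal light atoms, and the constant $1/e$, arise in the missing mass problem (Berend and Kontorovich, 2012). Our example has this familiar shape. What we add is the $m^{-1/3}$ law and the proof that the example is asymptotically extremal among all laws on $\mathbb R^m$. We use two standard tools: least favorable Gaussian priors, and the decomposition of Hoeffding (1948) and Efron and Stein (1981).

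## 6 Discussion

**Predictive power does not determine the value of auxiliary information.** In our examples $(x,z)$ predicts $y$ almost perfectly, and $n$ may far exceed $m$. The obstacle is that most of the latent variance sits on categories that receive no label. Unlabeled data can reveal that such categories exist, but cannot supply their labels.

**Scope.** The hard distributions depend on $n$ and have large kurtosis when $n\gg m$. They do not rule out uniform gains under a fixed moment or leverage bound. Our guarantees concern expected risk, whereas Theorem 2 of Xie et al. is a high-probability statement. Our upper bounds use the standard design and unlimited unlabeled data. We do not prove that the rate $(k/m)^{1/3}$ in Theorem 4 is optimal.

## 7 Conclusion

For Gaussian features with an intercept, self-training can remove the latent variance from the slopes for every latent distribution. From the intercept, it can be guaranteed to remove only a fraction asymptotic to $3(2m)^{-1/3}$ when $n\ge m+k+2$. When the latents are merely centered given the input and $n\ge m\gg k$, no learner can guarantee a constant-factor gain over pre-training for any test distribution.

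## A Proofs for Sections 3 and 4

### A.1 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm under independent samples. The letter $C$ denotes absolute constants. We use the inverse-Wishart mean: if $G$ is an $r\times j$ standard Gaussian matrix and $r\ge j+2$, then $\mathbb E(G^\top G)^{-1}=I/(r-j-1)$.

Let $\mathcal P$ be the class of laws in (1). For $\lambda\ge0$ put

$$
F_\lambda(U)=\min_{\mathbf 1^\top a=1}\big\{|U^\top a|^2+\lambda|a|^2\big\},\qquad\kappa_\lambda=\sup_{P\in\mathcal P}n\,\mathbb EF_\lambda(U).
$$

Then $\kappa_0=\kappa$. The inequality $|a|^2\ge1/n$ and the choice $a=\mathbf 1/n$ give $\kappa+\lambda\le\kappa_\lambda\le1+\lambda$.

**Lemma 1.** *Let $n\ge2$. Then $\kappa_\lambda\to\kappa$ as $\lambda\downarrow0$. For $\lambda>0$, the supremum may be restricted to boundedly supported laws with $\mathbb E|u|^2=1$.*

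*Proof.* The class $\mathcal P$ is weakly compact. For $\lambda>0$, $F_\lambda$ is continuous. Putting all weight on the shorter of $u_1,u_2$ gives $F_\lambda\le\lambda+|u_1||u_2|$, which is bounded in $L^2$ uniformly over $\mathcal P$. Hence $P\mapsto\mathbb EF_\lambda$ is weakly continuous.

Let $\kappa_+=\lim_{\lambda\downarrow0}\kappa_\lambda\ge\kappa$. The sets $\{P:n\mathbb EF_\lambda\ge\kappa_+\}$ are nonempty, compact and nested, so they share a law. Since $F_\lambda\downarrow F_0$, dominated convergence for this law gives $\kappa\ge\kappa_+$.

Finally, truncating and recentering shows that boundedly supported laws are dense in $\mathcal P$, and scaling $u$ up does not decrease $F_\lambda$. ∎

The next lemma transfers a noiseless calculation to distributions with densities and positive noise.

**Lemma 2.** *Let $\theta$ have a centered, possibly degenerate, Gaussian prior independent of the designs, and put*

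$$
V=\operatorname{Var}\big(\theta_w^\top w'\mid W,U,w',\,W\theta_w+U\theta_u\big).
$$

*Suppose $(W^\eta,U^\eta,w'^\eta)\to(W,U,w')$ almost surely as $\eta\to0$. Let $G_\sigma$ be parameter sets whose prior probability tends to one as $\sigma\to0$, and let $c<\mathbb EV$. For all small $\sigma>0$, and then all small $\eta$, every learner in the $\eta$-design with $N(0,\sigma^2)$ noise satisfies $\mathbb E_\theta[\mathcal E\,\mathbf 1_{G_\sigma}]>c$.*

*Proof.* Given the data and the test input, $\theta_w^\top w'^\eta$ is Gaussian with some variance $V_{\eta,\sigma}$. For $\sigma>0$ this variance is continuous in the design, so $V_{\eta,\sigma}\to V_{0,\sigma}\ge V$ almost surely.

For a Gaussian variable, the expected squared error truncated at a level $M$ is minimized by predicting the mean. With $g$ an independent standard normal, every learner therefore has

$$
\mathbb E_\theta[\mathcal E\,\mathbf 1_{G_\sigma}]\ge\mathbb E\min\{V_{\eta,\sigma}g^2,M\}-M\Pr(G_\sigma^c).
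$$

Choose $M$ with $\mathbb E\min\{Vg^2,M\}>c$. Then take $\sigma$ small, and finally $\eta$ small using bounded convergence. ∎

### A.2 Every learner retains part of the latent variance

We first show that the weights in Algorithm 1 are good for every $\theta_u$ simultaneously.

**Lemma 3.** *Suppose $\mathbb Eu=0$ and $\mathbb Euu^\top=I$. Let $a=a^\Lambda$ for the matrix $\Lambda$ chosen in Algorithm 1, and set*

$$
\alpha_0=n\mathbb E|a|^2,\qquad\beta_0=n\max_{|e|=1}\mathbb E(e^\top U^\top a)^2.
$$

*Then $a$ lies in the column space of $[\mathbf 1,U]$, and $\beta_0+\lambda\alpha_0\le\kappa_\lambda$.*

*Proof.* The first claim follows because $U\Lambda U^\top a+\lambda a$ is a multiple of $\mathbf 1$ at the optimum.

Let $\mathcal J(\Lambda,a)$ be the expected objective in (4) for a weight rule $a$. Let $\Phi(\Lambda)=\mathcal J(\Lambda,a^\Lambda)=\mathbb EF_\lambda(U\Lambda^{1/2})$. This function is continuous, so a maximizer $\Lambda$ exists. The law of $\Lambda^{1/2}u$ is in $\mathcal P$, so $\Phi(\Lambda)\le\kappa_\lambda/n$.

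For a unit vector $e$ and $s\in(0,1)$, put $\Lambda_s=(1-s)\Lambda+see^\top$. Since $\mathcal J$ is affine in its first argument,

$$
\Phi(\Lambda)\ge\Phi(\Lambda_s)\ge(1-s)\Phi(\Lambda)+s\,\mathcal J(ee^\top,a^{\Lambda_s}).
$$

Thus $\mathcal J(ee^\top,a^{\Lambda_s})\le\kappa_\lambda/n$. As $s\to0$, $a^{\Lambda_s}\to a$ pointwise. Fatou's lemma gives $\mathcal J(ee^\top,a)\le\kappa_\lambda/n$, which is the claim. ∎

**Proof of Theorem 1.**

*Lower bound.* Fix $P\in\mathcal P$. For $u\sim P$, the law of $u^\eta=u+\eta N(0,I_m)$ is regular. Take independent priors $\theta_u\sim N(0,I_m)$ and $\theta_w=(\theta_0,0,\dots,0)$ with $\theta_0\sim N(0,b^2)$. The prediction target is $\theta_0$ at every test input, and

$$
V=\min_{a\in\mathbb R^n}\big\{b^2(1-\mathbf 1^\top a)^2+|U^\top a|^2\big\}=\frac{b^2F_0(U)}{b^2+F_0(U)}. \tag{5}
$$

The prior mean of $\sigma_u^2$ is at most $1+m\eta^2$, and any attainable $\beta$ is nonnegative. Average (2) over the prior and apply Lemma 2 with $G_\sigma$ the whole parameter space. Letting $\eta\to0$ and then $\sigma\to0$ gives $\beta\ge n\mathbb EV$. Letting $b\to\infty$ and taking the supremum over $P$ gives $\beta\ge\kappa$.

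*Upper bound.* Whiten $u$, so that $\sigma_u^2=|\theta_u|^2$, and first suppose $k\ge2$. Let $\gamma$ be the true slope vector and let $\tilde W$ have rows $\tilde w_i$. Let $Q$ project onto the orthogonal complement of the columns of $[\mathbf 1,U]$. It has rank $n-m-1$ almost surely, and

$$
\hat\gamma-\gamma=(\tilde W^\top Q\tilde W)^{-1}\tilde W^\top Q\epsilon,
$$

where $\epsilon$ is the vector of training noises. The prediction error of Algorithm 1 is

$$
\theta_u^\top U^\top a+a^\top\epsilon+(\hat\gamma-\gamma)^\top(\tilde w'-\tilde W^\top a).
$$

Since $Qa=0$, these three terms are orthogonal in $L^2$. Also, given $U$, the vector $\tilde W^\top a\sim N(0,|a|^2I)$ is independent of $Q\tilde W$. Hence

$$
\begin{aligned}
\mathcal E&=\mathbb E(\theta_u^\top U^\top a)^2+\sigma^2\mathbb E|a|^2+\sigma^2\,\frac{\ell-1+(k-1)\mathbb E|a|^2}{n-m-k-1}\\
&\le\mathbb E(\theta_u^\top U^\top a)^2+\frac{n\mathbb E|a|^2}{n-m-k-1}\,\ell\sigma^2,
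\end{aligned} \tag{6}
$$

where we used $n\mathbb E|a|^2\ge1$. For $k=1$, only the first two terms of the first line appear.

With $t=1$, Lemma 3 gives $\beta_0\le\kappa_\lambda$ and $\alpha_0\le\kappa_\lambda/\lambda$ for every $P_u$. So $\beta=\kappa_\lambda$ is attainable with a finite $\alpha$, and Lemma 1 finishes the proof. ∎

### A.3 The removable fraction decays as $m^{-1/3}$

We start with the example.

**Lemma 4.** *For $n\ge2$ and $m\ge1$, $\ 1-\kappa\le(1+2/n)\Delta$.*

*Proof.* Fix $0<L<n$ and put

$$
p=\frac Ln,\qquad\tau=\sqrt{\frac{1-p}{L}},\qquad c_0=\Big(1+\frac2n\Big)\frac L{2m}.
$$

We show that $\kappa\ge1-c_0-2\tau$, which extends to $L=n$ by continuity and proves the lemma. We may assume $c_0<1$ and $\tau<1/2$, so $L\tau<m$.

Let $J=0$ with probability $1-p$, and otherwise let $J$ be uniform on $\{1,\dots,m\}$. Put $b=\mathbf 1\{J\ne0\}$ and

$$
u=\left(\frac{b-p}{\sqrt{pL\tau}},\ \frac{b}{\sqrt p}\Big(e_J-\frac{\mathbf 1}{m}\Big)\right)\in\mathbb R\oplus\mathbf 1^\perp\cong\mathbb R^m.
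$$

Then $\mathbb Eu=0$ and $\mathbb E|u|^2=\tau+1-1/m\le1+\tau$.

Suppose the sample contains $N\ge1$ distinct rare categories. An affine combination with total weight $s$ on them has squared norm at least

$$
\frac{(s-p)^2}{pL\tau}+\frac{s^2}{p}\Big(\frac1N-\frac1m\Big).
$$

Minimizing over $s$ gives

$$
nF_0\ge h(N):=\frac{L(m-N)}{L\tau m+(m-L\tau)N}.
$$

This also holds for $N=0$, where $s=0$. The function $h$ is convex on $[0,m]$ because $L\tau<m$.

We have $\mathbb EN=m(1-(1-p/m)^n)$. Using $(1-p/m)^{-n}\le e^{L/(m-p)}$ and $1/(e^x-1)\ge1/x-1/2$,

$$
\frac1{\mathbb EN}-\frac1m=\frac1{m\big((1-p/m)^{-n}-1\big)}\ge\frac{m-p}{mL}-\frac1{2m}=\frac{1-c_0}{L}.
$$

By Jensen's inequality,

$$
n\mathbb EF_0\ge h(\mathbb EN)\ge\frac1{\tau+1/(1-c_0)}\ge\frac{1-c_0}{1+\tau}.
$$

Normalizing $u$ gives $\kappa\ge(1-c_0)/(1+\tau)^2\ge1-c_0-2\tau$. ∎

The next lemma shows that no distribution is substantially harder. If reweighting gains little, the optimal weighted mean is close to the sample mean. Its optimality conditions then bound the spread of $|u|^2$. Given that bound, the finite dimension forces pairs of samples to overlap, and the overlap yields a gain.

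**Lemma 5.** *For $n\ge3$, $m\ge1$ and $0<\lambda\le1$, put $\omega=\sqrt\lambda+n^{-1/2}+m^{-1/24}$. Then*

$$
1+\lambda-\kappa_\lambda\ge(1-C\omega)\Delta.
$$

*Proof.* The left side is nonnegative, so we may assume $\omega$ is below a small absolute constant. By (3), we then have $\Delta\le1$, $\Delta^{1/8}\le C\omega$ and $\Delta^3\le C/m$.

By Lemma 1, it suffices to consider a boundedly supported $P$ with $\mathbb Eu=0$ and $\mathbb E|u|^2=1$, and to bound

$$
\delta=1+\lambda-n\mathbb EF_\lambda
$$

from below. We may assume $\delta\le\Delta$. All random variables below are bounded.

**Step 1: optimality conditions.** Let $a$ attain $F_\lambda(U)$, and define

$$
\psi=n\sum_ia_iu_i,\qquad q=nF_\lambda-\lambda,\qquad\chi=\lambda(na_1-1).
$$

At the optimum, $(U^\top a)\cdot u_i+\lambda a_i$ does not depend on $i$. Multiplying by $a_i$ and summing shows that it equals $F_\lambda$. Hence

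$$
\psi\cdot u_1+\chi=q. \tag{7}
$$

Expand the quadratic objective around its minimizer, evaluate at $\mathbf 1/n$, and take expectations. This gives

$$
\delta=\frac1n\,\mathbb E\Big|\psi-\sum_iu_i\Big|^2+\frac1\lambda\,\mathbb E\chi^2. \tag{8}
$$

We use the Hoeffding decomposition. A symmetric square-integrable function of $n$ i.i.d. variables is uniquely $h=\sum_{S\subseteq[n]}h_{|S|}(u_S)$, where $h_0=\mathbb Eh$ and each $h_j$ is symmetric with mean zero in each argument. Moreover, $\mathbb E|h|^2=\sum_j\binom nj\|h_j\|^2$.

Let $\psi_j$ and $q_j$ be the components of $\psi$ and $q$, so $q_0=1-\delta$. Let $\chi_j(u;\cdot)$ be the components of $\chi$ as a function of $u_2,\dots,u_n$ with $u_1=u$ fixed. Set

$$
\delta_0=|\psi_0|^2/n,\qquad\delta_1=\mathbb E|\psi_1(u)-u|^2,\qquad\delta_2=\delta-\delta_0-\delta_1.
$$

By (8),

$$
\delta_2\ge\frac{n-1}2\|\psi_2\|^2+\frac{(n-1)(n-2)}6\|\psi_3\|^2+\frac1\lambda\sum_{j=0}^2\binom{n-1}j\|\chi_j\|^2. \tag{9}
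$$

Fix $u_1=u$ in (7) and compare components of order $j\in\{0,1,2\}$ in the other variables. For $\mathbf v=(v_1,\dots,v_j)$,

$$
\big(\psi_j(\mathbf v)+\psi_{j+1}(u,\mathbf v)\big)\cdot u+\chi_j(u;\mathbf v)=q_j(\mathbf v)+q_{j+1}(u,\mathbf v). \tag{10}
$$

Averaging over $u$ and applying Cauchy–Schwarz gives $\|q_j\|\le\|\psi_{j+1}\|+\|\chi_j\|$. By (9), $\|q_1\|\le C\sqrt{\delta_2/n}$ and $\|q_2\|\le C\sqrt{\delta_2}/n$.

Define $H(u,v)=\psi_1(v)\cdot u-q_1(v)$, $R=q_2-\chi_1$ and $s(u)=|u|^2$. The cases $j=0,1$ of (10) read

$$
H(u,u)=1-\delta-\psi_0\cdot u-\chi_0(u), \tag{11}
$$

$$
H(u,v)=-\psi_2(u,v)\cdot u+R(u,v). \tag{12}
$$

The preceding bounds give

$$
\|R\|\le C\omega\sqrt{\delta_2/n},\qquad\mathbb E|H(u,u)-s(u)|\le\sqrt{\delta_1}+\|q_1\|\le C\sqrt\Delta. \tag{13}
$$

**Step 2: the spread of $|u|^2$.** Let $T=2(1+n\Delta^2)\Delta^{-1/8}$ and define

$$
f=\min\{s,T\},\quad\bar f=f-\mathbb Ef,\quad\nu=\|\bar f\|,\quad\mu=\mathbb E[\bar f(u)u],\quad\xi=\mathbb E(s-f).
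$$

We have $|\bar f|\le T$ and $\nu^2\le\mathbb Ef^2\le T$.

Multiply (12) by $\bar f(u)$ and average over $u$. The left side becomes $\psi_1(v)\cdot\mu$, so

$$
\|\psi_1\cdot\mu\|\le T\|\psi_2\|+\nu\|R\|\le CT\sqrt{\Delta/n}.
$$

Therefore

$$
|\mu|^2=\mathbb E[\bar f\,(u\cdot\mu)]\le\nu\,\|u\cdot\mu\|\le\nu\Big(\sqrt{\delta_1}\,|\mu|+CT\sqrt{\Delta/n}\Big).
$$

Solving this quadratic inequality gives $|\mu|\le\nu\sqrt{\delta_1}+CT^{3/4}(\Delta/n)^{1/4}$. Since $|\psi_0|=\sqrt{n\delta_0}\le\sqrt{n\Delta}$ and $n\Delta^2\le T$,

$$
|\psi_0|\,|\mu|\le\nu\sqrt{n\delta_0\delta_1}+CT\Delta^{1/4}.
$$

Now multiply (11) by $\bar f$ and average. Using (13) and $\|\chi_0\|\le\sqrt\Delta$,

$$
\mathbb E[\bar fs]\le|\psi_0|\,|\mu|+CT\sqrt\Delta\le\tfrac12\nu^2+\tfrac12n\delta_0\delta_1+CT\Delta^{1/4}.
$$

On the other hand, $\mathbb E[\bar fs]=\nu^2+(T-\mathbb Ef)\xi\ge\nu^2+T\xi/2$, because $T\ge2$ and $\mathbb Ef\le1$. It follows that

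$$
\nu^2+T\xi\le n\delta_0\delta_1+CT\Delta^{1/4}.
$$

Put $K=1+n\delta_0\delta_1$. Since $n\delta_0\delta_1\le n\Delta^2\le T\Delta^{1/8}$, we conclude that

$$
\mathbb Ef=1-\xi\ge1-C\omega,\qquad\mathbb Ef^2\le K':=K+C\omega(1+n\Delta^2). \tag{14}
$$

**Step 3: using the dimension.** For square-integrable maps $\phi,\phi'$ into $\mathbb R^j$ and independent $u,v\sim P$,

$$
\big(\mathbb E\,\phi(u)\cdot\phi'(u)\big)^2\le j\;\mathbb E\big(\phi(u)\cdot\phi'(v)\big)^2. \tag{15}
$$

To see this, rewrite the kernel $\phi(u)\cdot\phi'(v)$ with at most $j$ coordinates so that those of $\phi$ are orthonormal in $L^2(P)$. The expectation on the right is then $\mathbb E|\phi'|^2$, and Cauchy–Schwarz gives (15).

Let $g(u)=\min\{1/|u|,\ 3/(2\sqrt{K'})\}$. The inequality $\sqrt x\ge(3x-x^2)/2$ for $x\ge0$, applied to $x=f/K'$, gives

$$
gs\ge\min\Big\{\sqrt f,\ \frac{3f}{2\sqrt{K'}}\Big\}\ge\frac{3f}{2\sqrt{K'}}-\frac{f^2}{2K'^{3/2}}.
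$$

Together with (13) and (14), this yields

$$
\mathbb E[g(u)H(u,u)]\ge\frac{1-C\omega}{\sqrt{K'}}.
$$

Since $g(u)|u|\le1$ and $g\le3/2$, equations (9), (12) and (13) yield

$$
\|g(u)H(u,v)\|\le\|\psi_2\|+\tfrac32\|R\|\le(1+C\omega)\sqrt{2\delta_2/n}.
$$

The kernel $g(u)H(u,v)$ is the inner product of $g(u)(u,1)$ and $(\psi_1(v),-q_1(v))$ in $\mathbb R^{m+1}$. Applying (15) to the last two displays,

$$
\delta_2K'\ge(1-C\omega)\frac n{2m}.
$$

**Step 4: combining the bounds.** By the definition of $K'$ and $\delta_2\le\Delta$,

$$
\delta_2K'\le\delta_2K+C\omega(\delta_2+n\Delta^3)\le(1+C\omega)\delta_2K+C\omega\,\frac nm.
$$

With $L=n/K\in(0,n]$, we obtain $\delta_2\ge(1-C\omega)L/(2m)$. The definition of $K$ also gives

$$
\delta_0+\delta_1\ge2\sqrt{\delta_0\delta_1}=2\sqrt{1/L-1/n}.
$$

Adding these inequalities proves $\delta\ge(1-C\omega)\Delta$. ∎

**Proof of Theorem 2.** The upper bound is Lemma 4. The lower bound follows from Lemmas 1 and 5 by letting $\lambda\to0$. The asymptotic form follows from (3).

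For $m=1$, the affine hull is the whole line unless all samples coincide. If $P$ has atoms $x_j$ with masses $p_j$, then $n\mathbb EF_0=n\sum_jp_j^nx_j^2$. Atoms of mass at most $1/2$ contribute at most $n2^{1-n}$ in total.

There is at most one other atom, say $x$ with mass $p$. Since the mean is zero, Cauchy–Schwarz gives $p^2x^2\le(1-p)(1-px^2)$, or $px^2\le1-p$. Its contribution is thus at most $np^{n-1}(1-p)\le(1-1/n)^{n-1}$. The centered unit-variance two-point law with $p=1-1/n$ achieves this contribution. Hence

$$
(1-1/n)^{n-1}\le\kappa(n,1)\le(1-1/n)^{n-1}+n2^{1-n},
$$

and $\kappa(n,1)\to1/e$. ∎

### A.4 Pre-training alone can be nearly optimal under covariate shift

**Proof of Theorem 3.** We may assume $r\ge0$. Put $h_0=\frac{n-2}{n(n-k-1)}$, so that $rh_0<\kappa/n$. By (5), we can choose $P$ with $\mathbb E|u|^2=1$ and a prior as in the proof of Theorem 1 such that $\mathbb EV>rh_0$.

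Let $B^\star$ select the first $k$ coordinates of $x$, and let the other coordinates be independent standard normals. Use the training features $w^\eta=(1+\eta g,\tilde w)$, where $(g,\tilde w)\sim N(0,I_k)$, and the test features $w'^\eta=e_1+\eta N(0,I_k)$. In both distributions use $u^\eta=u+\eta N(0,I_m)$. Set

$$
G_\sigma=\{\theta:\mathbb E_P(\theta_u^\top u)^2\ge\rho\sigma^2\}.
$$

Its prior probability tends to one. Smoothing only increases the latent variance, so $\sigma_u^2\ge\rho\sigma^2$ on $G_\sigma$.

Let $c_\eta$ be the first column of $W^\eta$. Block inversion and the inverse-Wishart mean give $\mathcal E_{\rm out}=(\sigma^2+\sigma_u^2)h_\eta$, where

$$
h_\eta=\frac{(1+\eta^2)(n-2)\,\mathbb E|c_\eta|^{-2}+\eta^2(k-1)}{n-k-1}.
$$

We have $\mathbb E|c_\eta|^{-2}\to1/n$. Indeed, bounded convergence applies outside the ball of radius $1/2$. Inside that ball, the density of $c_\eta$ tends uniformly to zero and $|c|^{-2}$ is integrable because $n\ge3$. Thus $h_\eta\to h_0$.

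If a learner had $\mathcal E\le r\mathcal E_{\rm out}$ throughout $G_\sigma$, then

$$
\mathbb E_\theta[\mathcal E\,\mathbf 1_{G_\sigma}]\le r(\sigma^2+1+m\eta^2)h_\eta.
$$

For small $\sigma$ and $\eta$, chosen independently of the learner, this contradicts Lemma 2 with any fixed $c\in(rh_0,\mathbb EV)$. ∎

### A.5 Without independence, any test distribution can be hard

**Proof of Theorem 4.** Put $M=m-k$, $t=(k/M)^{1/3}$ and $\ell=\mathbb E|w'|^2$. We may assume $r\ge0$, so $t<1/5$.

*Construction.* Let $L=Mt$, $p=L/n$ and $\gamma^2=t/(2kp(1-p))$. Draw $b\sim\mathrm{Bernoulli}(p)$ and $\zeta\sim N(0,I_M)$ independently of each other and of $x$. Set

$$
u=\Big(\gamma(b-p)w,\ \frac{b\,\zeta}{\sqrt{pM}}\Big).
$$

Then $\mathbb E[u\mid x]=0$ and $\mathbb E[|u|^2\mid x]=1+t|w|^2/(2k)$. The smoothed vector $u^\eta=u+\eta N(0,I_m)$ has a bounded positive conditional density.

Take the prior $\theta_u=(\phi,\xi)\sim N(0,I_k\oplus I_M)$ and $\theta_w=p\gamma\phi$. The noiseless label is

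$$
b\Big(\gamma\,\phi^\top w+\frac{\xi^\top\zeta}{\sqrt{pM}}\Big).
$$

*Lower bound for every learner.* Suppose $N$ examples have $b=1$, so that $\mathbb EN=L$. Collect their values of $w$ and $\zeta$ in matrices $W_1$ and $Z$. Put $c=\gamma^2pM\ge1/(2t^2)\ge1$. For $N\le M-2$, the posterior precision of $\phi$ is

$$
I+c\,W_1^\top(ZZ^\top)^{-1}W_1.
$$

Its mean given $N$ is $\big(1+cN/(M-N-1)\big)I$. Matrix inversion is convex, so the expected posterior covariance given $N$ is at least $h(N)I$, where

$$
h(N)=\frac{(M-1-N)_+}{M-1+(c-1)N}.
$$

This bound is trivial for $N\ge M-1$. The function $h$ is convex on $[0,\infty)$, so $\mathbb EV\ge p^2\gamma^2h(L)\,\ell$. Using $1/(\gamma^2pL)\le2t$,

$$
\frac{n\mathbb EV}{\ell}\ge\left(\frac1{\gamma^2pL}+\frac1{1-t-1/M}\right)^{-1}\ge1-3t-\frac1M. \tag{16}
$$

*Upper bound for aux-outputs.* Let $S=W^\top W$. Averaged over the prior, the error covariance of aux-outputs is

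$$
\mathbb E\Big[\sum_iS^{-1}w_iw_i^\top S^{-1}\Big(\sigma^2+m\eta^2+1+\frac{t|w_i|^2}{2k}\Big)\Big].
$$

By rotational invariance this is a multiple of $I$, so it suffices to bound its trace.

Condition on the direction of $w_i$ and on the other rows, and put $R=|w_i|^2\sim\chi_k^2$. By the Sherman–Morrison formula, $|S^{-1}w_i|^2=R\,g(R)$ for a decreasing function $g$. Under the size-biased law of $R$, which is $\chi^2_{k+2}$, the variables $R$ and $g(R)$ have nonpositive covariance. Hence $\mathbb E[R^2g(R)]\le(k+2)\mathbb E[Rg(R)]$.

Summing over $i$, and using $\mathbb ES^{-1}=I/(n-k-1)$ and $k+2\le3k$,

$$
\mathbb E_\theta\,\mathcal E_{\rm out}\le\frac{\ell\,(\sigma^2+m\eta^2+1+3t/2)}{n-k-1}. \tag{17}
$$

*Conclusion.* Since $1/M\le t^3\le t/2$, (16) shows that the ratio of $\mathbb EV$ to the right side of (17) at $\sigma=\eta=0$ is at least $1-5t-(k+1)/n>r$. Apply Lemma 2 with $G_\sigma=\{\theta:\mathbb E(\theta_u^\top u)^2\ge\rho\sigma^2\}$, as in the proof of Theorem 3. ∎

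### A.6 Attaining the limit

**Proof of Corollary 1.** For $t=0$, the claim is (6) with $a=\mathbf 1/n$.

For the second claim, take $\lambda=m^{-1/6}$. Let $D=(1-C\omega)\Delta$ be the bound in Lemma 5. By (3), $D=(3-o(1))(2m)^{-1/3}$, which is eventually positive. Lemmas 3 and 5 give

$$
\lambda(\alpha_0-1)+D\le1-\beta_0.
$$

Since $\alpha_0\ge1$, the choice $t=D/(1-\beta_0)$ lies in $(0,1]$. It depends only on $P_u$, $n$ and $m$.

For the mixed weights $a$, convexity gives

$$
n\mathbb E(\theta_u^\top U^\top a)^2\le(1-t+t\beta_0)\sigma_u^2=(1-D)\sigma_u^2.
$$

Since $a^\Lambda-\mathbf 1/n$ is orthogonal to $\mathbf 1$,

$$
n\mathbb E|a|^2=1+t^2(\alpha_0-1)\le1+D/\lambda=1+O(m^{-1/6}).
$$

Substituting both bounds into (6) proves the claim. ∎
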